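# EM for Clustered Mixtures of Linear Regressions beyond Gaussian Covariates: Sharp Lower Bounds on Batch Size and Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, the samples held by one client often share a latent label. Reisizadeh, Gatmiry and Ozdaglar studied a symmetric mixture of two linear regressions with this structure, with $m$ nodes, $n$ samples per node and Gaussian covariates. They showed that well-initialized Expectation-Maximization (EM) reaches statistical accuracy in $O(1)$ iterations when $m=e^{o(n)}$. We determine how far this extends when the covariates are only isotropic with bounded moments of order $2p$.

First, we find the batch size beyond which the population likelihood has no spurious local maximum. If the kurtosis is bounded by $K\ge3$, this batch size is
$$\exp\Big((1+o(1))\frac{(K-1)\,\mathsf{snr}^2}{32\log 2}\Big).$$
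It is thus exponential in the signal-to-noise ratio even when no fourth moment exceeds its Gaussian value. For $p\ge3$ the threshold is polynomial, and we find its leading constant.

Second, the worst-case iteration complexity of well-initialized EM is $\log(\log m/\log n)/\log(2p-1)$, up to an additive constant. It is bounded exactly when $m$ is polynomial in $n$. Both lower bounds use covariates with independent coordinates.

## 1 Introduction

Data heterogeneity in distributed learning is often structured: one hidden variable determines the distribution of everything a client observes. A client with many samples then carries a great deal of evidence about its hidden variable, which should make latent variable models easier to fit.

Reisizadeh et al. (2023) confirmed this for a mixture of two linear regressions. They assume Gaussian covariates, a signal-to-noise ratio of at least $4$, batches of size $n\gtrsim d+\log m$, and an initial point within $\|\theta^*\|/14$ of the truth $\theta^*$. Under these conditions, EM attains error $O(\sqrt{d/(mn)})$ in a constant number of iterations.

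Large batches suggest that both Gaussianity and careful initialization might be unnecessary. The E-step sees a batch only through a sum of $n$ independent vectors. If that sum were spherical Gaussian, EM would be fitting a mixture of two Gaussians, for which it converges globally. We show that this intuition can require very large batches, and we compute how large.

### 1.1 Clustered MLR with a general design

Node $j\in\{1,\dots,m\}$ observes $n$ samples from the clustered mixture of linear regressions (C-MLR)
$$y_i^j=\xi^j\langle x_i^j,\theta^*\rangle+\epsilon_i^j,\qquad i=1,\dots,n. \tag{1}$$
The signs $\xi^j$ are uniform on $\{\pm1\}$, the noises are $\mathcal N(0,\sigma^2)$, and the covariates $x_i^j\in\mathbb R^d$ are i.i.d. All these variables are independent. We rescale so that $\sigma=1$, and write $s=\mathsf{snr}=\|\theta^*\|$ and $u=\theta^*/s$. Throughout, $s\ge1$.

We call the law of a covariate the *design*. Fix an integer $p\ge2$ and a number $K\ge(2p-1)!!$. Let $\mathcal D(p,K)$ be the set of designs, in any dimension, such that
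$$\mathbb E[xx^\top]=I,\qquad \mathbb E\langle x,w\rangle^{2p}\le K\quad\text{for every unit vector }w.$$

**Remark 1.** The lower limit on $K$ says that $\mathcal D(p,K)$ contains the standard Gaussian. The model is correctly specified for every design, since the covariate law does not involve $\theta^*$.

**Remark 2.** The constants $c,C,n_0$ depend on $p$ and $K$. In statements that fix a dimension $d$, a failure probability $\delta$ or a slack $\varepsilon$, they may depend on these as well. They never depend on $n$, $m$, $s$ or the design. Logarithms are natural.

We ask the following.

> *Over the class $\mathcal D(p,K)$, how large must the batches be before EM has no traps, and how many iterations does EM need from a good initial point?*

The first answer is governed by
$$a_n=\frac12\Big(\frac{(K-1)\,n}{\log2}\Big)^{1/p},\qquad \Gamma=\frac{s^2a_n^2}{8n\log(ns^2)}. \tag{2}$$
For large $n$, some design has a trap if $\Gamma\ge1+\varepsilon$, and no design has one if $\Gamma\le1-\varepsilon$. The second answer is
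$$T^*=\frac{\log(\log m/\log n)}{\log(2p-1)}, \tag{3}$$
up to an additive constant.

**Contribution.** We construct two designs in which every coordinate but one is Rademacher. In the first, the remaining coordinate has an outlier in about half of the batches, and this traps both population and empirical EM. An extremal property of the Poisson law shows that no design in $\mathcal D(p,K)$, in any dimension, does asymptotically better. In the second design, the remaining coordinate has a polynomial tail, and EM converges with order exactly $2p-1$. We also prove the matching upper bound for the whole class.

**Related work.** The closest work is Reisizadeh et al. (2023). Tao et al. (2024) extend its analysis to more than two components and identify further regimes with a constant number of iterations. For unclustered data with Gaussian covariates, Balakrishnan et al. (2017) prove local convergence, and Kwon et al. (2019) prove global convergence. Ghosh and Ramchandran (2020) obtain superlinear convergence in the noiseless Gaussian case. Population EM converges globally for a balanced mixture of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017), while three components can produce spurious maxima (Jin et al., 2016).

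Other algorithms for batched mixed regression are studied by Kong et al. (2020), Su et al. (2022) and Jain et al. (2023), the last of whom allow heavy-tailed covariates. Our lower bounds concern EM and the likelihood, so they do not limit those methods. Our first construction perturbs the identity $x_1^2=x_2^2$ for Rademacher vectors, a known obstruction in phase retrieval (Krahmer and Liu, 2018). We know of no earlier threshold for spurious maxima in the clustered model, and no earlier iteration lower bound for it under moment assumptions.

## 2 Preliminaries

This section records the EM updates for a general design and describes the idealized case against which we compare.

### 2.1 The likelihood and the EM updates

**Population EM.** For one node, put
$$S=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad Z=\xi\sum_{i=1}^nx_iy_i,$$
and write $S_{vw}=v^\top Sw$. The likelihood and the updates are even functions of $Z$, so including the unobserved factor $\xi$ is harmless. Given the covariates, $Z\sim\mathcal N(nS\theta^*,nS)$.

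For a unit vector $w$ we have $\mathbb E\langle x,w\rangle^4\le K$. Hence, for $n\ge K$,
$$\mathbb EZ=n\theta^*,\qquad \operatorname{Var}\langle Z,w\rangle\le2Kns^2,\qquad \mathbb E\langle Z,w\rangle^2\le4n^2s^2. \tag{4}$$

The population log-likelihood per sample, up to an additive constant, and the EM update are
$$L(\theta)=\frac1n\mathbb E\log\cosh\langle Z,\theta\rangle-\frac{\|\theta\|^2}2,\qquad M(\theta)=\frac1n\mathbb E\big[Z\tanh\langle Z,\theta\rangle\big].$$
This is the update derived by Reisizadeh et al. (2023), whose calculation uses only $\mathbb E[xx^\top]=I$. By (4), $\|M(\theta)\|\le2s$. Convexity of $\log\cosh$ gives
$$L(M(\theta))\ge L(\theta)+\tfrac12\|M(\theta)-\theta\|^2. \tag{5}$$
With $H=\langle Z,\theta\rangle$, Gaussian integration by parts gives
$$M(\theta)=\mathbb E\big[S\theta^*\tanh H+S\theta\operatorname{sech}^2H\big]. \tag{6}$$

The Jacobian of $M$ is $J(\theta)=\frac1n\mathbb E[ZZ^\top\operatorname{sech}^2H]\succ0$, and $\nabla^2L=J-I$. A fixed point of $M$ is *unstable* if $J$ has an eigenvalue larger than $1$ there. Such a point is not a local maximum of $L$.

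**Empirical EM.** With $m$ nodes, the algorithm iterates $\theta_{t+1}=M_m(\theta_t)$, where
$$M_m(\theta)=\widehat\Sigma^{-1}\frac1{mn}\sum_{j=1}^mZ^j\tanh\langle Z^j,\theta\rangle,\qquad \widehat\Sigma=\frac1{mn}\sum_{i,j}x_i^j{x_i^j}^\top.$$
We write $\mathbb B=\{\theta:\|\theta-\theta^*\|\le s/14\}$ for the set of initial points allowed by Reisizadeh et al. (2023).

### 2.2 A benchmark: orthogonal batches

Suppose that $S=I$ held exactly. A node would then provide one draw from the mixture of $\mathcal N(\pm\sqrt n\,\theta^*,I)$. Population EM would converge to $\pm\theta^*$ from every point not orthogonal to $\theta^*$, for all $n$ and $s$ (Xu et al., 2016; Daskalakis et al., 2017).

For i.i.d. covariates we have instead
$$Z/\sqrt n=\sqrt n\,\theta^*+s\sqrt n\,(S-I)u+S^{1/2}g,\qquad g\sim\mathcal N(0,I).$$
The middle term need not vanish as $n$ grows. It is negligible in the direction of $\theta^*$, but it can dominate in directions nearly orthogonal to $\theta^*$. Its rare large values also slow down convergence near $\theta^*$.

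**Theorem (Main, informal).** *In the worst case over $\mathcal D(p,K)$:*

1. *EM has traps up to a batch size of $e^{\Theta(s^2)}$ if $p=2$, and of $\Theta\big((s^2/\log s)^{p/(p-2)}\big)$ if $p\ge3$.*
2. *Empirical EM started in $\mathbb B$ needs $T^*+O(1)$ iterations to reach error $O(s/\sqrt{mn})$ in fixed dimension.*

## 3 Population and Empirical EM Updates under Moment Assumptions

### 3.1 The population update

We begin with the region attracted to $\theta^*$.

**Theorem 3.1 (Attraction).** *Let $n\ge n_0$. Parts (i) and (ii) hold for every design in $\mathcal D(p,K)$.*

*(i) If $\theta\in\mathbb B$ and $\Delta=\|\theta-\theta^*\|/s$, then*
$$\|M(\theta)-\theta^*\|/s\le Cn^{-1}\Delta^{2p-1}+Ce^{-cn}\Delta.$$

*(ii) Population EM converges to $\theta^*$ from every $\theta_0\neq0$ with $\cos\angle(\theta_0,\theta^*)\ge120\sqrt{2K/n}$.*

*(iii) Let $d\ge2$ and $\theta^*=se_1$. There is a design in $\mathcal D(p,K)$, with independent coordinates and not depending on $n$ or $s$, such that every $\theta\in\mathbb B$ with $\phi=\langle\theta,e_2\rangle/s>0$ satisfies*
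$$\langle M(\theta),e_2\rangle/s\ge\frac{c\,\phi^{2p-1}}{n^{2p}\log^2(2n/\phi)}.$$

*Proof.* See Appendix A. ∎

Since $M$ is odd, part (ii) confines all other fixed points to a thin band around the hyperplane orthogonal to $\theta^*$. The next theorem decides when that band can contain a trap.

**Theorem 3.2 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$, let $n\ge n_0$, and define $a_n$ and $\Gamma$ by (2).*

*(i) Suppose that $\Gamma\le1-\varepsilon$. For every dimension and every design in $\mathcal D(p,K)$, all fixed points of $M$ other than $\pm\theta^*$ are unstable.*

*(ii) Suppose that $\Gamma\ge1+\varepsilon$. Fix $d\ge2$ and let $\theta^*=s(e_1+e_2)/\sqrt2$. There are a design in $\mathcal D(p,K)$ with independent coordinates and a closed ball $\mathcal R$, with center $\bar\theta$ and radius $\varrho$, such that*
$$\|\bar\theta\|\asymp\frac{sa_n}n,\qquad \cos\angle(\bar\theta,\theta^*)\asymp\frac{a_n}n,\qquad \varrho\asymp\frac{sa_n^2}{n^2},$$
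*and*
$$\|M(\tau\theta)-\bar\theta\|\le\varrho/2\qquad\text{for all }\theta\in\mathcal R\text{ and }1\le\tau\le s/\|\theta\|. \tag{7}$$
*In particular, population EM never leaves $\mathcal R$, and $\mathcal R$ contains a local maximum of $L$.*

*Proof.* See Appendix B. ∎

Since $a_n/n\to0$, every point of $\mathcal R$ is at distance $(1+o(1))s$ from both $\theta^*$ and $-\theta^*$. The quantity $\Gamma$ decreases in $n$, and solving $\Gamma=1\pm\varepsilon$ gives the following.

**Corollary 3.3.** *Let $n^*(s)$ be the largest $n$ for which some design in $\mathcal D(p,K)$ gives $L$ a local maximum other than $\pm\theta^*$. As $s\to\infty$,*
$$\log n^*(s)\sim\frac{(K-1)s^2}{32\log2}\qquad\text{if }p=2,$$
$$n^*(s)\sim\Big(\frac{K-1}{\log2}\Big)^{\frac2{p-2}}\Big(\frac{(p-2)\,s^2}{128(p-1)\log s}\Big)^{\frac p{p-2}}\qquad\text{if }p\ge3.$$

**Remark 3.** Lowering the noise raises the threshold, because noise is what removes the traps. Bounded covariates do not prevent them. Lemma B.1 with $a=1$ gives a trap with all coordinates bounded by $\sqrt3$ whenever $n$ is large and $s^2\ge9n\log(ns^2)$.

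**Remark 4.** The hard design in Theorem 3.2 depends on $n$, and its trap is narrow. By Theorem 3.1(ii), a uniformly random initial direction fails with probability $O(\sqrt{d/n})$ for every design. For $p=2$, Theorem 3.2(ii) shows that the order $n^{-1/2}$ in Theorem 3.1(ii) cannot be improved. If also $d=2$, then (7) shows that a uniform initial point of norm $s$ fails with probability $\Theta(n^{-1/2})$.

Under the hypothesis of Theorem 3.2(i), the initial points from which EM converges to a wrong limit form a null set. Indeed, a $C^1$ map with everywhere invertible Jacobian converges to unstable fixed points only from a null set (Lee et al., 2019).

### 3.2 Proof sketch

Consider a fixed point in a direction $v$ nearly orthogonal to $u$, and let
$$V=\sum_{i=1}^n\langle x_i,u\rangle\langle x_i,v\rangle.$$
Up to noise, the E-step labels a node correctly when $V>0$ and incorrectly when $V<0$. The next iterate stays nearly orthogonal to $u$ only if these events are almost equally likely. Stability further requires that almost no node be near the decision boundary. So the law of $V$ needs a gap around its median.

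A gap of width $a$ is crossed by the noise with probability about $\exp(-s^2a^2/(8n))$. Stability requires this probability to be below about $1/(ns^2)$, which explains the form of $\Gamma$.

It remains to find the widest possible gap. A sum of many i.i.d. terms can have a gap of width $a$ only if it moves by jumps of size at least $a$. To put half of the mass across the gap, the expected number of jumps must be at least $\log2$. The moment bound then forces $a\le(1+o(1))a_n$. A Poisson variable with mean $\log2$ attains this limit.

### 3.3 The empirical update

The following bound transfers the population results to finitely many nodes.

**Theorem 3.4 (Generalization gap).** *Fix $d$ and $\delta\in(0,1)$, and let $n\ge n_0$. For every design in $\mathcal D(p,K)$ on $\mathbb R^d$, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathbb R^d}\|M_m(\theta)-M(\theta)\|\le\frac{Cs}{\sqrt m},\qquad \sup_{\theta\in\mathbb B}\|M_m(\theta)-M(\theta)\|\le\frac{Cs}{\sqrt{mn}}.$$

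*Proof.* See Appendix C. ∎

## 4 Main Results for Sample-based EM

We now combine the preceding theorems.

**Theorem 4.1 (Main).** *Fix $d\ge2$ and $\delta,\varepsilon\in(0,1)$. Let $n\ge n_0$ and $n\le m\le e^{cn}$, and define $T^*$ by (3). Each of the following statements about empirical EM holds with probability at least $1-\delta$.*

*(i) For any given design in $\mathcal D(p,K)$, every $\theta_0\in\mathbb B$ and every $t\ge T^*+2$,*
$$\|\theta_t-\theta^*\|\le Cs/\sqrt{mn}.$$

*(ii) For the design of Theorem 3.1(iii), the initial point $\theta_0=s(e_1+e_2/14)\in\mathbb B$ and every $0\le t\le T^*-C$,*
$$\|\theta_t-\theta^*\|\ge s\,m^{-1/4}.$$

*(iii) Suppose that $\Gamma\ge1+\varepsilon$ and $m\ge C(n/a_n)^4$. For the design of Theorem 3.2(ii), every trajectory that starts in $\mathcal R$ stays in $\mathcal R$.*

**Remark 5.** By parts (i) and (ii), the constant iteration complexity of Reisizadeh et al. (2023) extends to $\mathcal D(p,K)$ exactly when $m\le n^{O(1)}$. No finite number of moments recovers their full range $m=e^{o(n)}$. For example, $m=e^{\sqrt n}$ requires $\Theta(\log n)$ iterations, already for $s=4$ and $d=2$.

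**Remark 6.** The condition on $m$ in part (iii) is $m\gtrsim n^2$ when $p=2$, and $m\ge n^4$ suffices for every $p$. The traps therefore occur within the range of $m$ considered in that work.

### 4.1 Proof of Theorem 4.1

We work on the event of Theorem 3.4.

*Part (i).* Let $\Delta_t=\|\theta_t-\theta^*\|/s$. If $\theta_t\in\mathbb B$, Theorem 3.1(i) gives
$$\Delta_{t+1}\le Cn^{-1}\Delta_t^{2p-1}+Ce^{-cn}\Delta_t+\frac C{\sqrt{mn}}.$$
Our range of $m$ ensures $e^{-cn}\le1/m\le(mn)^{-1/2}$. Hence, for large $n$,
$$\Delta_{t+1}\le\max\Big\{n^{-1/2}\Delta_t^{2p-1},\frac{C'}{\sqrt{mn}}\Big\}.$$
By induction the iterates stay in $\mathbb B$, and for $t\ge1$,
$$\Delta_t\le\max\Big\{n^{-(2p-1)^{t-1}/2},\frac{C'}{\sqrt{mn}}\Big\}.$$
For $t\ge T^*+2$ the first term is at most $m^{-3/2}\le(mn)^{-1/2}$.

*Part (ii).* Write the lower bound of Theorem 3.1(iii) as $2\psi(\phi)$. The function $\psi$ is increasing on $(0,1/14]$. Define $\phi_0=1/14$, $\phi_{t+1}=\psi(\phi_t)$ and $\ell_t=\log(2n/\phi_t)$. Then
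$$\ell_{t+1}\le(2p-1)\ell_t+2\log\ell_t+C\log n.$$
This first gives $\ell_t\le C^{t+1}\log n$, and hence $\log\ell_t\le C(t+\log n)$. Substituting this back, dividing by $(2p-1)^{t+1}$ and summing over $t$ gives
$$\ell_t\le C(2p-1)^t\log n.$$
Thus $\phi_t\ge m^{-1/4}$ for $t\le T^*-C$.

We claim that $\langle\theta_t,e_2\rangle\ge s\phi_t$ in this range. It holds for $t=0$, and the iterates stay in $\mathbb B$ by part (i). If it holds for $t$ and $t+1\le T^*-C$, then
$$\langle\theta_{t+1},e_2\rangle/s\ge2\phi_{t+1}-C/\sqrt{mn}\ge\phi_{t+1}.$$
This proves the claim. Since $\langle\theta^*,e_2\rangle=0$, part (ii) follows.

*Part (iii).* The condition on $m$ gives $Cs/\sqrt m\le\varrho/2$. Together with (7), this yields $M_m(\mathcal R)\subseteq\mathcal R$. ∎

## 5 Conclusion

Without Gaussian covariates, clustering still gives EM a wide basin of attraction and superlinear convergence. We have located the limits of both effects under moment assumptions. Spurious maxima persist up to the batch size in Corollary 3.3, and the iteration count grows with $m$ according to (3). We have not determined the worst-case failure probability of random initialization when the dimension grows with the batch size. For $d\gg n$, a random initial point typically lies inside the band that Theorem 3.1(ii) leaves uncovered.

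## References

- S. Balakrishnan, M. J. Wainwright and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*.
- C. Daskalakis, C. Tzamos and M. Zampetakis (2017). Ten steps of EM suffice for mixtures of two Gaussians. *COLT*.
- A. Ghosh and K. Ramchandran (2020). Alternating minimization converges super-linearly for mixed linear regression. *AISTATS*.
- A. Jain, R. Sen, W. Kong, A. Das and A. Orlitsky (2023). Linear regression using heterogeneous data batches. arXiv:2309.01973.
- C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan (2016). Local maxima in the likelihood of Gaussian mixture models. arXiv:1609.00978.
- O. Kallenberg (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
- W. Kong, R. Somani, S. Kakade and S. Oh (2020). Robust meta-learning for mixed linear regression with small batches. arXiv:2006.09702.
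- F. Krahmer and Y.-K. Liu (2018). Phase retrieval without small-ball probability assumptions. *IEEE Transactions on Information Theory*.
- J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis (2019). Global convergence of the EM algorithm for mixtures of two component linear regression. *COLT*.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*.
- A. Reisizadeh, K. Gatmiry and A. Ozdaglar (2023). EM for mixture of linear regression with clustered data. arXiv:2308.11518.
- L. Su, J. Xu and P. Yang (2022). Global convergence of federated learning for mixed regression. arXiv:2206.07279.
- Z. Tao, R. Chandak and S. Kulkarni (2024). Fast convergence of a federated Expectation-Maximization algorithm. arXiv:2408.05819.
- A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
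- J. Xu, D. Hsu and A. Maleki (2016). Global analysis of Expectation Maximization for mixtures of two Gaussians. *NeurIPS*.

## Appendix A. Proof of Theorem 3.1

### A.1 The local rate

Conditionally on the covariates, the update reduces to EM for two Gaussians. For $y\sim\mathcal N(\mu^*,I_n)$, define $G(\mu)=\mathbb E[y\tanh\langle y,\mu\rangle]$. We use the bound
$$\|G(\mu)-\mu^*\|\le C\|\mu-\mu^*\|\Big(e^{-c\|\mu^*\|^2}+\mathbb 1\{2\|\mu-\mu^*\|>\|\mu^*\|\}\Big). \tag{8}$$
Daskalakis et al. (2017) give sharper contraction estimates, but (8) has a short direct proof.

As in (6), $\|G(\mu)\|\le\|\mu^*\|+\|\mu\|$. This proves (8) when the indicator equals $1$.

Otherwise, let $\mu'$ lie on the segment from $\mu^*$ to $\mu$. Then $\langle y,\mu'\rangle$ has mean at least $\|\mu^*\|^2/2$ and standard deviation at most $3\|\mu^*\|/2$. Splitting according to whether it exceeds $\|\mu^*\|^2/4$ gives
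$$\mathbb E\operatorname{sech}^4\langle y,\mu'\rangle\le17e^{-\|\mu^*\|^2/72}.$$
By Cauchy–Schwarz, $\nabla G(\mu')=\mathbb E[yy^\top\operatorname{sech}^2\langle y,\mu'\rangle]$ has operator norm at most $Ce^{-c\|\mu^*\|^2}$. Also $G(\mu^*)=\mu^*$, because $\tanh\langle y,\mu^*\rangle$ is the posterior mean of the sign in the symmetric mixture. Integrating along the segment proves (8).

Let $X$ be the $n\times d$ covariate matrix and take $\mu^*=X\theta^*$. Then
$$M(\theta)-\theta^*=\tfrac1n\mathbb E\big[X^\top(G(X\theta)-X\theta^*)\big].$$
Write $\theta-\theta^*=s\Delta z$ with $\|z\|=1$ and $\Delta>0$. For any unit vector $w$, (8) gives
$$|\langle M(\theta)-\theta^*,w\rangle|\le Cs\Delta\,\mathbb E\Big[\sqrt{S_{ww}S_{zz}}\Big(e^{-cn}+\mathbb 1\{S_{uu}<\tfrac12\}+\mathbb 1\{S_{zz}>\tfrac1{8\Delta^2}\}\Big)\Big].$$

We have $\mathbb E[S_{ww}S_{zz}]\le K$. A Chernoff bound using $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives $\mathbb P(S_{uu}<1/2)\le e^{-n/(8K)}$. So the first two terms contribute at most $Cs\Delta e^{-cn}$.

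On the event in the third term, $S_{zz}>24$. Hence
$$\sqrt{S_{ww}S_{zz}}\le|S_{ww}-1|+|S_{zz}-1|,\qquad 1\le16\Delta^2|S_{zz}-1|.$$
That term therefore contributes at most
$$Cs\Delta^{2p-1}\,\mathbb E\big[(|S_{ww}-1|+|S_{zz}-1|)\,|S_{zz}-1|^{p-1}\big].$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E|S_{ww}-1|^p\le Cn^{-p/2}\le C/n$ for every unit $w$. Hölder's inequality now proves part (i).

### A.2 The cone of attraction

For $h\ge0$ and real $\zeta$,
$$|\tanh(h(1+\zeta))-\tanh h|\le2|\zeta|\tanh h. \tag{9}$$
Indeed, by concavity $\tanh(\alpha h)$ lies between $\tanh h$ and $\alpha\tanh h$ for all $\alpha\ge0$. This proves (9) for $\zeta\ge-1$. For $\zeta<-1$, it bounds the left side by $(1+\max\{1,|\zeta|-1\})\tanh h$, which suffices.

Let $\omega=\cos\angle(\theta,\theta^*)\ge120\sqrt{2K/n}$ and $h=n\langle\theta,\theta^*\rangle>0$. By (4), $\langle Z,\theta\rangle=h(1+\zeta)$ with $\mathbb E\zeta^2\le2K/(n\omega^2)$. Then (4), (9) and Cauchy–Schwarz give
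$$\|M(\theta)-\theta^*\tanh h\|\le4s\tanh h\,\sqrt{\mathbb E\zeta^2}\le\frac s{30}\tanh h.$$

For large $n$, the point $M(\theta)$ is therefore again in the cone. Its value of $h$ is at least $\frac{29}{30}ns^2\tanh h\ge\frac n2\min\{h,1\}$. After finitely many steps $h\ge n/2$, and the following iterate lies in $\mathbb B$. Part (i) then gives convergence to $\theta^*$.

### A.3 A design attaining the exponent

Let $T\ge e$ satisfy $\mathbb P(T\ge t)=(e/t)^{2p}(\log t)^{-2}$ for $t\ge e$. Then $\mathbb ET^{2p}<\infty$.

Let the coordinate $x_2$ be symmetric. Its absolute value equals $T$ with probability $\beta$, and otherwise equals a constant chosen so that $\mathbb Ex_2^2=1$. As $\beta\to0$, its even moments up to order $2p$ tend to $1$. Fix $\beta>0$ so that they are at most $3$. Let the other coordinates be independent Rademacher variables. By Lemma D.1, this design belongs to $\mathcal D(p,K)$.

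Put $Z_2=\langle Z,e_2\rangle$ and $H_0=\langle Z,\theta\rangle-s\phi Z_2$. The responses and $H_0$ do not involve the second column of $X$. Given everything except that column, $Z_2=\xi\sum_ix_{i,2}y_i$ is a sum of independent symmetric variables. Thus $\mathbb E[Z_2\tanh H_0]=0$, and
$$\langle M(\theta),e_2\rangle=\frac1n\mathbb E\big[Z_2\big(\tanh(H_0+s\phi Z_2)-\tanh H_0\big)\big].$$
The integrand is nonnegative, so restricting it to any event gives a lower bound.

The event $\mathcal A=\{1\le H_0\le2ns^2,\ |y_1|\ge s\}$ has probability at least $1/3$ for large $n$. This follows from (4), Chebyshev's inequality and $\mathbb P(|y_1|\ge s)\ge1/2$.

On $\mathcal A$, the conditional probability that $Z_2\le-2ns/\phi$ is at least $\frac14\mathbb P(|x_2|\ge2n/\phi)$. It suffices that the first summand be this negative and that the sum of the others be nonpositive. When this happens, the integrand is at least $(2ns/\phi)\tanh1$. Hence
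$$\langle M(\theta),e_2\rangle\ge\frac{cs}\phi\,\mathbb P(|x_2|\ge2n/\phi),$$
which proves part (iii). ∎

## Appendix B. Proof of Theorem 3.2

### B.1 Constructing a trap

For $a\ge1$ and $\lambda\in[1/2,1]$, consider the design with independent symmetric coordinates such that
$$x_1^2=1+2a(B-\lambda/n),\quad B\sim\mathrm{Bernoulli}(\lambda/n),\qquad x_2^2=\dots=x_d^2=1. \tag{10}$$
It is well defined and isotropic when $2a<n$. Let $u=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$.

**Lemma B.1.** *Fix $d\ge2$ and $\varepsilon',C_0>0$, and let $n$ be sufficiently large. Suppose that*
$$1\le a\le C_0\sqrt n,\qquad s^2a^2\ge8(1+\varepsilon')\,n\log(ns^2).$$
*Then there is $\lambda=\log2+o(1)$ for which the design (10) satisfies (7) on a ball with $\|\bar\theta\|\asymp sa/n$, $\cos\angle(\bar\theta,\theta^*)\asymp a/n$ and $\varrho\asymp sa^2/n^2$.*

*Proof.* **The center.** Let $N\sim\mathrm{Bin}(n,\lambda/n)$ count the samples of a node that have $B=1$. Since $\langle x,u\rangle\langle x,w\rangle=(x_1^2-x_2^2)/2$,
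$$S_{uw}=\frac an(N-\lambda),\qquad S_{uu}=1+\frac an(N-\lambda)+S_{12}.$$
Define
$$\chi=\operatorname{sign}(N-\tfrac12),\qquad q=\mathbb P(N=0),\qquad \bar\theta=\mathbb E[\chi S\theta^*].$$
The off-diagonal entries of $S$ have mean zero given the Bernoulli variables. Also $\mathbb E\chi=1-2q$ and $\mathbb E[\chi(N-\lambda)]=2\lambda q$. Therefore
$$\bar\theta=rw+\big(s(1-2q)+r\big)u,\qquad r=2\lambda q\,\frac{sa}n.$$

We choose $\lambda$ to solve
$$1-2q+2\lambda q\,\frac an-2\lambda q\Big(\lambda-\frac12\Big)\frac{a^2}{n^2}=0.$$
The left side is continuous in $\lambda$ and converges uniformly on $[1/2,1]$ to $1-2e^{-\lambda}$. It thus has a root $\lambda=\log2+o(1)$. For this root,
$$\bar\theta=r\Big(w+\big(\lambda-\tfrac12\big)\frac an\,u\Big),\qquad r=(\log2+o(1))\frac{sa}n.$$

Fix $\eta\in(0,1/10)$ with $(1+\varepsilon')(1-4\eta)^2\ge1+2\eta$, and set $\varrho=\eta ra/n$. The three stated orders of magnitude follow.

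**A typical batch.** Let $\mathcal G=\{\|S-I\|_{\rm op}\le\eta\}$. Since $\mathbb Ee^N\le e^2$, we have $\mathbb P(N>n^{1/4})\le e^{2-n^{1/4}}$. When $N\le n^{1/4}$, the diagonal entries of $S$ are $1+o(1)$. Given the Bernoulli variables, the off-diagonal entries are weighted Rademacher sums, to which Hoeffding's inequality applies. Hence
$$\mathbb P(\mathcal G^c)\le Ce^{-n^{1/4}}.$$

**The E-step.** Write $\theta\in\mathcal R$ as $\bar\theta+rz$ with $\|z\|\le\eta a/n$. Given the covariates, $H=\langle Z,\theta\rangle$ is Gaussian with mean
$$rsa\Big(N-\tfrac12+\big(\lambda-\tfrac12\big)(S_{uu}-1)+\frac na\,z^\top Su\Big)$$
and variance $n\theta^\top S\theta$. On $\mathcal G$, the last two terms in the parentheses total at most $2\eta$ in absolute value. So on $\mathcal G$, for large $n$, the variable $\chi H$ has mean at least $A_0$ and variance at most $B_0$, where
$$A_0=\tfrac12(1-4\eta)rsa,\qquad B_0=(1+2\eta)nr^2.$$

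For $\tau\ge1$ and $0\le t\le2$,
$$|\tanh(\tau H)-\chi|\le2\min\{1,e^{-2\tau\chi H}\}\le2e^{-t\chi H}.$$
We may take $t=A_0/B_0$, since this is at most $1/(2\log2)+o(1)$. On $\mathcal G$ we obtain
$$\mathbb E\big[|\tanh(\tau H)-\chi|\,\big|\,X\big]\le2\exp\Big(-\frac{s^2a^2}{8n}\cdot\frac{(1-4\eta)^2}{1+2\eta}\Big)\le\frac2{ns^2}.$$

**The M-step.** We have $\operatorname{sech}^2(\tau H)\le2|\tanh(\tau H)-\chi|$, $\|\tau\theta\|\le s$ and $\|S\|_{\rm op}\le d+2a$. By (6),
$$\|M(\tau\theta)-\bar\theta\|\le3s\,\mathbb E\big[\|S\|_{\rm op}|\tanh(\tau H)-\chi|\big]\le Cs\Big(\frac1{ns^2}+\sqrt n\,e^{-n^{1/4}}\Big).$$
The hypotheses give $a^2/n^2\ge8\log(ns^2)/(ns^2)$ and $a^2/n^2\ge n^{-2}$. The right side is therefore $o(sa^2/n^2)$, uniformly in $s$ and $a$. This proves (7). ∎

*Proof of Theorem 3.2(ii).* Choose a constant $\alpha\in(0,1)$ with $\alpha^2(1+\varepsilon)>1$, and apply the lemma with $a=\alpha a_n$. By (10),
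$$\mathbb Ex_1^{2j}\to1\quad(j<p),\qquad \mathbb Ex_1^{2p}\to1+\alpha^p(K-1)<K.$$
Lemma D.1 places the design in $\mathcal D(p,K)$ for large $n$.

Let $\hat\theta$ maximize $L$ on $\mathcal R$. Since $M(\hat\theta)\in\mathcal R$, (5) forces $M(\hat\theta)=\hat\theta$. By (7), $\hat\theta$ is interior to $\mathcal R$, so it is a local maximum of $L$. ∎

### B.2 No design does better

Suppose that Theorem 3.2(i) is false. Then there is a sequence of instances with $n\to\infty$ and $\Gamma\le1-\varepsilon$, each having a fixed point $\theta\ne\pm\theta^*$ that is not unstable. The dimension, the design and $s$ may vary along the sequence. We pass to subsequences freely.

With $H=\langle Z,\theta\rangle$, the inequality $u^\top J(\theta)u\le1$ reads
$$\mathbb E\big[\langle Z,u\rangle^2\operatorname{sech}^2H\big]\le n. \tag{11}$$
This excludes $\theta=0$, where the left side is at least $n^2s^2$. Put $v=\theta/\|\theta\|$ and $\omega=\langle u,v\rangle$. Theorem 3.1(ii), applied to $\pm\theta$, gives $|\omega|\le C/\sqrt n$.

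Write $a=a_n$, and define
$$Y_i=\langle x_i,u\rangle\langle x_i,v\rangle,\qquad V=\sum_{i=1}^nY_i,\qquad \nu^2=\mathbb EV^2\le Cn.$$
Also put $W=\langle Z,v\rangle/\sqrt n$ and $\rho=\sqrt n\,\|\theta\|$, so that $H=\rho W$. Given the covariates,
$$W\sim\mathcal N(\mu,S_{vv}),\qquad \mu=sV/\sqrt n.$$
The fixed-point equation in the direction $v$ is $\rho=\mathbb E[W\tanh(\rho W)]$. Hence
$$\rho\le\sqrt{1+s^2\nu^2/n}\le Cs. \tag{12}$$

**Step 1: $V$ is rarely near zero.** Fix $\eta\in(0,1/10)$ with $(1-\varepsilon)(1+\eta)^2<1-\eta$. In this subsection, let
$$\mathcal G=\{|S_{uu}-1|\le\eta,\ |S_{vv}-1|\le\eta,\ |S_{uv}|\le\eta\}.$$
Chebyshev's inequality gives $\mathbb P(\mathcal G)\to1$. On $\mathcal G\cap\{|W|\le1\}$, Gaussian conditioning gives
$$\mathbb E[\langle Z,u\rangle\mid X,W]=ns\Big(S_{uu}-\frac{S_{uv}^2}{S_{vv}}\Big)+\sqrt n\,\frac{S_{uv}}{S_{vv}}W\ge\frac{ns}2.$$

Restrict $W$ to the interval of length $1/(1+\rho)$ that starts at $0$ and extends in the direction of $\mu$. On this interval $|H|\le1$ and $|W-\mu|\le\max\{|\mu|,1\}$. On $\mathcal G$, the conditional density of $W$ there is at least $c\exp(-\mu^2/(2(1-\eta)))$. Thus (11) implies
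$$n\ge\frac{c\,n^2s^2}{1+\rho}\,\mathbb E\Big[\mathbb 1_{\mathcal G}\exp\Big(-\frac{s^2V^2}{2n(1-\eta)}\Big)\Big].$$
Consequently, for every $h>0$,
$$\mathbb P(\mathcal G,\ |V|\le h)\le C\,\frac{1+\rho}{ns^2}\exp\Big(\frac{s^2h^2}{2n(1-\eta)}\Big). \tag{13}$$

Take $h$ to be any constant multiple of $\sqrt n/s$ and use (12). This shows that $|\mu|\to\infty$ in probability. Since $\mathbb E\mu^2\le Cs^2$, it follows that $s\to\infty$.

**Step 2: zero is asymptotically a median of $V$.** The fixed-point equation in the direction $u$ is
$$\|\theta\|\,\omega=s\,\mathbb E\tanh H+\tfrac1n\mathbb E\big[(\langle Z,u\rangle-ns)\tanh H\big].$$
Using $\|\theta\|\le2s$ and (4), we get $\mathbb E\tanh H\to0$. By (11) and (4),
$$\mathbb E\operatorname{sech}^2H\le\frac4{ns^2}+\mathbb P\big(\langle Z,u\rangle<ns/2\big)\to0.$$
Since $|\operatorname{sign}H-\tanh H|\le\operatorname{sech}^2H$, it follows that $\mathbb E\operatorname{sign}W\to0$. Because $|\mu|\to\infty$ in probability, $V$ is nonzero and has the sign of $W$ with probability tending to one. Therefore
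$$\mathbb P(V>0)\to\tfrac12,\qquad \mathbb P(V<0)\to\tfrac12. \tag{14}$$

Along a subsequence, $\nu/a$ is either bounded or tends to infinity. We rule out both cases.

**Step 3: the case of bounded $\nu/a$.** Here (12) and $\Gamma\le1$ give $\rho\le C\sqrt{\log(ns^2)}$. Apply (13) with $h=(1+\eta)a/2$. Its right side is at most
$$C\sqrt{\log(ns^2)}\;(ns^2)^{-1+\Gamma(1+\eta)^2/(1-\eta)},$$
which tends to zero by the choice of $\eta$. Thus
$$\mathbb P\big(|V|\le(1+\eta)a/2\big)\to0. \tag{15}$$

The variables $V/a$ are tight, so we may assume that they converge in law to some $\mathsf Q$. They are sums of $n$ i.i.d. terms, and $Y_1/a\to0$ in probability. By the classical limit theorem for triangular arrays (Kallenberg, 2002, Chapter 15), $\mathsf Q$ is infinitely divisible, and $n\,\mathbb P(Y_1/a\in\cdot)$ converges vaguely on $\mathbb R\setminus\{0\}$ to its Lévy measure $\Lambda$.

By (14) and (15), $\mathsf Q$ gives mass $1/2$ to each side of the open interval of length $1+\eta$ centered at zero. Lemma D.2 yields
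$$\max\big\{\Lambda([1+\eta,\infty)),\ \Lambda((-\infty,-1-\eta])\big\}\ge\log2. \tag{16}$$

We now bound $\Lambda$ using the moment assumption. Let $w_\pm=(u\pm v)/\|u\pm v\|$ and $R_\pm=\langle x_1,w_\pm\rangle^2$, where $x_1$ is the first sample. Polarization gives
$$\pm Y_1\le\tfrac12(1\pm\omega)R_\pm.$$
The function $f(t)=t^p-1-p(t-1)$ is nonnegative on $[0,\infty)$ and increasing on $[1,\infty)$. Since $\mathbb ER_\pm=1$, we have $\mathbb Ef(R_\pm)\le K-1$. Markov's inequality gives, for each fixed $\alpha>0$,
$$n\,\mathbb P(\pm Y_1>\alpha a)\le(1+o(1))\frac{n(K-1)}{(2\alpha a)^p}=(1+o(1))\frac{\log2}{\alpha^p}.$$
Taking $1<\alpha<1+\eta$ shows that both masses in (16) are at most $\alpha^{-p}\log2<\log2$. This is a contradiction.

**Step 4: the case $\nu/a\to\infty$.** Since $\nu\le C\sqrt n$, this case requires $p\ge3$. We first note that eventually
$$s^2a^2/n\le64\log s.$$
If $n\le s^6$, this follows from $\Gamma\le1$. Otherwise $s^2a^2/n\le Cs^2n^{-1/3}\le C$, while $s\to\infty$. Now (12) and (13) give
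$$n\,\mathbb P(\mathcal G,\ |V|\le a/12)\le Cs^{-1}s^{64/144}\to0. \tag{17}$$
We contradict (17) by resampling the covariates one at a time.

Let $\varsigma^2=\operatorname{Var}V$. By (14) and Chebyshev's inequality, $|\mathbb EV|\le2\varsigma$ eventually. Hence $\varsigma/a\to\infty$, and
$$n\,\mathbb E|Y_1-\mathbb EY_1|^p\le Ca^p=o(\varsigma^p).$$
Lyapunov's central limit theorem therefore applies to $V$. In view of (14), it gives $\mathbb EV/\varsigma\to0$.

Fix a small $\gamma>0$ and let $k=\lfloor\gamma n\rfloor$. Draw independent copies $x_1',\dots,x_k'$ of the covariates. Let $V^{(i)}$ and $\mathcal G^{(i)}$ denote $V$ and $\mathcal G$ after the first $i$ covariates are replaced by their copies. We use three facts.

1. The pair $(V^{(0)},V^{(k)})/\varsigma$ converges in law to a standard Gaussian pair with correlation $1-\gamma$. The probability of opposite signs thus tends to $\arccos(1-\gamma)/\pi\ge\sqrt{2\gamma}/\pi$.
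2. The probability that one of the $2k$ summands involved exceeds $a/12$ in absolute value is at most $2kK(12/a)^p\le C\gamma$.
3. With probability tending to one, $\mathcal G^{(i)}$ holds for all $0\le i\le k$. Indeed, the change in each of $S_{uu},S_{vv},S_{uv}$ is a martingale in $i$ with variance at most $2K/n$, so Kolmogorov's maximal inequality applies.

Choose $\gamma$ so that $\sqrt{2\gamma}/\pi>C\gamma$. With probability bounded away from zero, the sequence $V^{(i)}$ then changes sign, moves by at most $a/2$ per step, and satisfies every $\mathcal G^{(i)}$. On this event, some $i$ has $|V^{(i)}|\le a/12$.

Each resampled batch has the law of the original batch. A union bound therefore gives
$$(k+1)\,\mathbb P(\mathcal G,\ |V|\le a/12)\ge c>0.$$
This contradicts (17) and completes the proof of Theorem 3.2(i). ∎

## Appendix C. Proof of Theorem 3.4

As in Reisizadeh et al. (2023), we separate the linear part of the update:
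$$z\tanh\langle z,\theta\rangle=z-f_\theta(z),\qquad f_\theta(z)=z(1-\tanh\langle z,\theta\rangle).$$
By (4), the linear part satisfies $\mathbb E\|\frac1{mn}\sum_jZ^j-\theta^*\|\le Cs/\sqrt{mn}$.

As $\theta$ varies, each coordinate of $f_\theta$ ranges over a VC-subgraph class whose index is bounded in terms of $d$. It is obtained from linear functions by a monotone transformation followed by multiplication by a fixed function (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). The maximal inequality for such classes (ibid., Theorems 2.6.7 and 2.14.1) gives
$$\mathbb E\sup_{\theta\in\Theta}\Big\|\frac1m\sum_{j=1}^mf_\theta(Z^j)-\mathbb Ef_\theta(Z)\Big\|\le C\sqrt{\frac{\mathbb EF(Z)^2}m}$$
whenever $\|f_\theta\|\le F$ for all $\theta\in\Theta$.

For $\Theta=\mathbb R^d$, take $F(z)=2\|z\|$. Then $\mathbb EF(Z)^2\le Cn^2s^2$.

For $\Theta=\mathbb B$, consider two cases. If $\|z-n\theta^*\|\le ns/2$, then $\langle z,\theta\rangle\ge11ns^2/28$, so $\|f_\theta(z)\|\le3ns\,e^{-n/2}\le Cs$. Otherwise $\|z\|\le3\|z-n\theta^*\|$. We may thus take $F(z)=6\|z-n\theta^*\|+Cs$, for which $\mathbb EF(Z)^2\le Cns^2$.

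Dividing by $n$ gives the two claimed rates, in expectation, for $\widehat\Sigma M_m-M$. Finally,
$$M_m-M=\widehat\Sigma^{-1}(\widehat\Sigma M_m-M)+(\widehat\Sigma^{-1}-I)M.$$
Here $\|M(\theta)\|\le2s$ and $\mathbb E\|\widehat\Sigma-I\|_F^2\le Kd^2/(mn)$. Markov's inequality completes the proof. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** *Let $x$ have independent symmetric coordinates, all Rademacher except one, denoted $\zeta$. Suppose that $\mathbb E\zeta^2=1$, that $\mathbb E\zeta^{2j}\le(2j-1)!!$ for $j<p$, and that $\mathbb E\zeta^{2p}\le K$. Then the law of $x$ belongs to $\mathcal D(p,K)$.*

*Proof.* Isotropy is immediate. Expand $\mathbb E\langle x,w\rangle^{2p}$ for a unit vector $w$. Only monomials with even exponents contribute, and their coefficients are nonnegative. Each term is at most its Gaussian counterpart, except possibly the term containing $\zeta^{2p}$. That term exceeds its counterpart by at most $K-(2p-1)!!$. The Gaussian terms sum to $(2p-1)!!$. ∎

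**Lemma D.2.** *Let $\mathsf Q$ be an infinitely divisible law on $\mathbb R$ with Lévy measure $\Lambda$. Suppose that, for some $\beta>0$,*
$$\mathsf Q((-\infty,-\beta/2])=\mathsf Q([\beta/2,\infty))=\tfrac12.$$
*Then $\Lambda([\beta,\infty))\ge\log2$ or $\Lambda((-\infty,-\beta])\ge\log2$.*

*Proof.* The support of $\mathsf Q$ is not the whole line, so $\mathsf Q$ has no Gaussian component. We show next that it has no jumps shorter than $\beta$.

Suppose that $\Lambda(A)>0$ for $A=[\gamma,\beta-\gamma]$ and some $\gamma>0$. Then $\mathsf Q$ is the law of $U+\sum_{i\le N}\zeta_i$, where all variables are independent, $N$ is Poisson with mean $\Lambda(A)$, and the $\zeta_i$ are i.i.d. in $A$. The law of $N+1$ is absolutely continuous with respect to that of $N$. Adding one more jump therefore produces a law that is absolutely continuous with respect to $\mathsf Q$.

Let $z\le-\beta/2$ be the largest negative point in the support of $\mathsf Q$. Then
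$$\mathsf Q((z-\gamma,z])>0,\qquad \mathsf Q((z,\beta/2))=0.$$
One more jump moves the first interval into the second, which is a contradiction. Thus $\Lambda((0,\beta))=0$, and by symmetry $\Lambda((-\beta,0))=0$.

It follows that $\Lambda$ is finite, so $\mathsf Q$ is the law of a constant $z_0$ plus a compound Poisson variable. If $z_0\le0$, a positive value requires at least one positive jump. Hence
$$\tfrac12\le1-e^{-\Lambda([\beta,\infty))},$$
which gives $\Lambda([\beta,\infty))\ge\log2$. If $z_0>0$, the same argument applies to the negative jumps. ∎
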